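\documentclass[letterpaper, 10 pt, conference]{ieeeconf}

\makeatletter
\let\proof\@undefined
\let\endproof\@undefined
\makeatother

\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Tr}{\mathrm{Tr}}

\title{\LARGE \bf
Partially Observable Minimax Linear-Quadratic Control with a Gelbrich Penalty: Short Proof and Corrected Value Function}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Hakobyan and Yang approximate Wasserstein distributionally robust control of a partially observable linear system by a minimax problem with a Gelbrich penalty, and solve its Bellman recursion with a Riccati equation. In this paper, we give a short, self-contained proof of their solution under their condition on the penalty parameter. The proof rests on one expansion of a quadratic function and uses no differentiation. As the recursion requires, past disturbance distributions are known to the controller. We obtain their Riccati equation and, wherever the value is finite, their unique optimal control law. Their theorem is not correct exactly as printed: the covariance terms must be maximized jointly over time, the value can be infinite, and one coefficient matrix need not be positive semidefinite. We prove the corrected statement, for Gaussian and non-Gaussian disturbances with finite second moments, and show by scalar examples that each correction is needed.
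\end{abstract}

\section{Introduction}\label{sec:intro}

A controller for a stochastic system often has to work with both noisy measurements and an unreliable disturbance model. Distributionally robust control treats the second difficulty as a game against an adversary who picks the disturbance distribution. When the state is observed and the adversary pays a Wasserstein penalty, the linear-quadratic (LQ) game is solved by a Riccati equation~\cite{yang,kim,wu}, whose quadratic part is that of $H_\infty$ control~\cite[Sec.~3.2]{basar}. When the state is partially observed and the distribution is confined to Wasserstein balls, affine output feedback is known to be optimal for Gaussian or elliptical nominal distributions~\cite{taskesen,nylof}. The latter works study a different game, in which the adversary selects all distributions at once.

Hakobyan and Yang~\cite{hy} combine partial observations with a penalty, using the Gelbrich bound~\cite{gelbrich} in place of the Wasserstein distance. Their main result~\cite[Th.~1]{hy} says that the value function is quadratic and that the unique optimal input is affine in the conditional mean of the state. Its proof computes the adversary's best response, differentiates through that response, appeals to the Hessian of the reduced objective, solves the resulting implicit equation, and substitutes the solution back. The extended version~\cite[Th.~1]{hy2} adds an attainment hypothesis and keeps the same inductive structure.

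In this work, we replace that nested calculation by a single identity. We write both players' moves in terms of one vector and expand the one-stage cost around them. The linear terms cancel, which leaves a strict saddle inequality. Optimality and uniqueness follow at once. So do two facts that are used without proof in~\cite{hy}: the inverse in the Riccati equation exists, and its iterates $P_t$ are positive semidefinite (Section~\ref{sec:sol}).

We do not prove \cite[Th.~1]{hy} word for word, because three of its assertions fail under its hypothesis:
$(i)$ the remainder of the value function is a joint maximum over the remaining stages, which can exceed the stated sum of stagewise maxima;
$(ii)$ this remainder can be infinite, so uniqueness needs a finite value; and
$(iii)$ the weight $S_t$ on the estimation error can be negative.
The Riccati equation and the control gains are unchanged. As in the proof in~\cite{hy}, optimality refers to the Bellman recursion, which presupposes that the adversary's past distributions are known. We also give conditions under which the printed assertions hold (Section~\ref{sec:stage}) and counterexamples in general (Section~\ref{sec:ex}).

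The ingredients of the proof are classical. Completing squares is standard in LQ control and games~\cite{astrom,basar}; see~\cite{xiang} for a continuous-time game with partial information. The independence of the estimation error from known inputs is the absence of a dual effect~\cite{barshalom}. The vector we start from is the costate, which appears at the end of the proof of~\cite[Lemma~2]{hy} and in the fully observable analysis of~\cite{wu}. Our contribution is the shorter argument built from these ideas, together with the corrections.

\section{Preliminaries}\label{sec:prel}

\subsection{Notation}

We write $\mathbb{S}^n$, $\mathbb{S}^n_+$ and $\mathbb{S}^n_{++}$ for the symmetric, positive semidefinite and positive definite $n\times n$ matrices, and $\preceq$, $\prec$ for the associated orders. The norm $\|\cdot\|$ is Euclidean. The set of zero-mean distributions on $\mathbb{R}^{n_x}$ with finite second moments is denoted by $\mathcal{P}_0$.

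\subsection{Problem Setup}

The system is
\[
x_{t+1} = Ax_t + Bu_t + w_t, \qquad y_t = Cx_t + v_t,
\]
with state $x_t\in\mathbb{R}^{n_x}$, input $u_t\in\mathbb{R}^{n_u}$ and output $y_t\in\mathbb{R}^{n_y}$. The initial state has finite second moments, and $v_t\sim\mathcal{N}(0,M)$.\footnote{The proof of Theorem~\ref{thm:main} is unchanged if $C$ depends on $t$ or if $v_t$ has any other known distribution.} At stage $t$, both players know $I_t:=(y_0,\dots,y_t,u_0,\dots,u_{t-1})$. The controller selects $u_t$, and the adversary selects the distribution of $w_t$. Given $I_t$ and these choices, $x_t$, $w_t$ and $v_{t+1}$ are independent. We denote the corresponding conditional expectation by $\E_t$.

The conditional distribution of $x_t$ is defined only once the distributions of $w_0,\dots,w_{t-1}$ are specified. We therefore regard them as known at stage $t$. This is implicit in the Bellman recursion of~\cite{hy}, and Section~\ref{sec:hidden} shows that it cannot be dispensed with.

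We split each distribution into its mean and its centered part. For the state, let
\[
\bar{x}_t := \E_t[x_t], \qquad \xi_t := x_t-\bar{x}_t,
\]
and let $\nu_t\in\mathcal{P}_0$ be the conditional distribution of $\xi_t$, with covariance $\bar{P}_t$. For the disturbance, the adversary picks a mean $\bar{w}_t\in\mathbb{R}^{n_x}$ and a distribution $\mu_t\in\mathcal{M}_t$ of $w_t-\bar{w}_t$, with covariance $\Sigma_t$. Here, $\mathcal{M}_t\subseteq\mathcal{P}_0$ is any nonempty set. The choice $\mathcal{M}_t=\mathcal{P}_0$ gives the unrestricted adversary of~\cite{hy}, while the centered Gaussians give the parameterization by $(\bar{w}_t,\Sigma_t)$ that accompanies the Kalman filter there.

Fix weights $Q,Q_f\in\mathbb{S}^{n_x}_+$ and $R\in\mathbb{S}^{n_u}_{++}$, a penalty parameter $\lambda>0$, and nominal means and covariances $\hat{w}_t$, $\hat{\Sigma}_t$. The Gelbrich penalty is
\[
D_t := \|\bar{w}_t-\hat{w}_t\|^2 + \Tr\big[\Sigma_t+\hat{\Sigma}_t-2(\Sigma_t^{1/2}\hat{\Sigma}_t\Sigma_t^{1/2})^{1/2}\big].
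\]
The value functions are defined by $V_T:=\E_T[x_T^\top Q_f x_T]$ and
\begin{equation}\label{bellman}
\begin{split}
V_t(\bar{x}_t,\nu_t) := \inf_{u_t}\sup_{\bar{w}_t,\,\mu_t} \E_t\big[&x_t^\top Qx_t + u_t^\top Ru_t - \lambda D_t\\
&+ V_{t+1}(\bar{x}_{t+1},\nu_{t+1})\big].
\end{split}
\end{equation}
This is the function written $V_t(I_t)$ in~\cite{hy}, with infinite values allowed.\footnote{To avoid measurability assumptions on $\mathcal{M}_t$, expectations of value functions and of the remainders $Z_t$ below are outer integrals over the next measurement. The proof uses only that an integrable summand can be split off from an outer integral, and that translating the integration variable does not change it.} A control policy is called \emph{optimal} if it attains the infimum in~\eqref{bellman} at every stage.

\subsection{Evolution of the Estimation Error}\label{sec:err}

Write the next state as $x_{t+1}=m_t+e_t$, where
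\begin{equation}\label{split}
m_t := A\bar{x}_t+Bu_t+\bar{w}_t, \quad e_t := A\xi_t+(w_t-\bar{w}_t).
\end{equation}
Under $\E_t$, the vector $m_t$ is a constant, and $e_t$ has mean zero and covariance $A\bar{P}_tA^\top+\Sigma_t$. Observing $y_{t+1}$ is thus equivalent to observing $\eta_t:=y_{t+1}-Cm_t=Ce_t+v_{t+1}$. Hence $\nu_{t+1}$ is the conditional distribution of $e_t-\E_t[e_t\mid\eta_t]$ given $\eta_t$. The joint distribution of $(e_t,\eta_t)$ is determined by $(\nu_t,\mu_t)$. Therefore, \emph{the expectation of any function of $\nu_{t+1}$ depends on $(\nu_t,\mu_t)$ alone}, and not on $\bar{x}_t$, $u_t$ or $\bar{w}_t$.

\section{Saddle Point and Solution}\label{sec:sol}

The preceding observation separates the Bellman recursion into a deterministic game for the means and a problem for $\mu_t$ in which the controller takes no part. We first solve the deterministic game and then read the Riccati equation from its value. Throughout, let
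\[
\Phi := BR^{-1}B^\top-\frac{1}{\lambda}I .
\]

\subsection{The One-Stage Game}

In the following lemma, $a$ stands for the nominal prediction $A\bar{x}_t+\hat{w}_t$, and $d$ for the adversary's shift $\bar{w}_t-\hat{w}_t$.

\begin{lemma}\label{lem:game}
Let $P\in\mathbb{S}^{n_x}_+$ satisfy $P\prec\lambda I$, and let $a,r\in\mathbb{R}^{n_x}$. Put $f(x):=x^\top Px+2r^\top x$ and
\[
F(u,d) := u^\top Ru-\lambda\|d\|^2+f(a+Bu+d).
\]
Then, $G:=(I+P\Phi)^{-1}$ exists, $GP\in\mathbb{S}^{n_x}_+$, and
\begin{equation}\label{value}
\min_u\max_d F(u,d) = a^\top GPa+(2a-\Phi r)^\top Gr.
\end{equation}
With $g:=G(Pa+r)$, the only minimizer $u^*$ and the only maximizer $d^*$ of $F(u^*,\cdot)$ are
\begin{equation}\label{moves}
u^*=-R^{-1}B^\top g, \qquad d^*=g/\lambda.
\end{equation}
\end{lemma}

The lemma is proved in Appendix~\ref{app:game}.

\subsection{Solution via Riccati Equation}

Starting from $P_T=Q_f$, $S_T=0$, $r_T=0$ and $z_T=0$, and writing $G_t:=(I+P_{t+1}\Phi)^{-1}$, the recursion of~\cite{hy} is
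\begin{align}
P_t &= Q+A^\top G_tP_{t+1}A, \label{P}\\
S_t &= Q+A^\top P_{t+1}A-P_t, \label{S}\\
r_t &= A^\top G_t(r_{t+1}+P_{t+1}\hat{w}_t), \label{r}\\
z_t &= z_{t+1}+(2\hat{w}_t-\Phi r_{t+1})^\top G_tr_{t+1} \nonumber\\
&\quad +\hat{w}_t^\top G_tP_{t+1}\hat{w}_t-\lambda\Tr[\hat{\Sigma}_t]. \label{z}
\end{align}
We work under the hypothesis of~\cite[Th.~1]{hy}.

\begin{assumption}\label{ass}
$P_t\prec\lambda I$ for $t=1,\dots,T$.
\end{assumption}

The assumption is read backward in time: once $0\preceq P_{t+1}\prec\lambda I$, Lemma~\ref{lem:game} shows that $G_t$ exists and that $P_t\succeq 0$.

The terms that involve $\mu_t$ are collected in
\[
\begin{split}
h_t(\nu_t,\mu_t) :={}& \E_t\Tr[S_{t+1}\bar{P}_{t+1}]+\Tr[(P_{t+1}-\lambda I)\Sigma_t]\\
&+2\lambda\Tr[(\Sigma_t^{1/2}\hat{\Sigma}_t\Sigma_t^{1/2})^{1/2}].
\end{split}
\]
This is the covariance objective of~\cite{hy}, with an expectation added because $\bar{P}_{t+1}$ can be random outside the Gaussian case. Define the remainder by $Z_T:=0$ and
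\begin{equation}\label{Z}
Z_t(\nu_t) := \sup_{\mu_t\in\mathcal{M}_t}\big\{h_t(\nu_t,\mu_t)+\E_t[Z_{t+1}(\nu_{t+1})]\big\}.
\end{equation}
By Section~\ref{sec:err}, $h_t$ and $Z_t$ depend only on the arguments shown.

\begin{theorem}\label{thm:main}
Under Assumption~\ref{ass}, the recursion \eqref{P}--\eqref{z} is well defined, with $P_t\in\mathbb{S}^{n_x}_+$ and $S_t\in\mathbb{S}^{n_x}$. For $t=0,\dots,T$, the value function~\eqref{bellman} is
\begin{equation}\label{V}
V_t = \E_t[x_t^\top P_tx_t+\xi_t^\top S_t\xi_t+2r_t^\top x_t]+z_t+Z_t(\nu_t).
\end{equation}
If $t<T$ and $Z_t(\nu_t)$ is finite, then the optimal input is unique and equals $u_t^*=K_t\bar{x}_t+L_t$, where
\[
\begin{split}
K_t &= -R^{-1}B^\top G_tP_{t+1}A,\\
L_t &= -R^{-1}B^\top G_t(P_{t+1}\hat{w}_t+r_{t+1}).
\end{split}
\]
Against this input, the maximization over $\bar{w}_t$ separates from that over $\mu_t$, and its unique solution is
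\begin{equation}\label{wstar}
\bar{w}_t^* = (\lambda I-P_{t+1})^{-1}\big(r_{t+1}+P_{t+1}[A\bar{x}_t+Bu_t^*]+\lambda\hat{w}_t\big).
\end{equation}
\end{theorem}

The theorem is proved in Appendix~\ref{app:main}. The argument never computes the adversary's response to a general input, so there is no reduced objective to differentiate and no Hessian to examine. Nor are the gains substituted back into the cost: \eqref{P}, \eqref{r} and~\eqref{z} come from the quadratic, linear and constant terms of~\eqref{value} at $a=A\bar{x}_t+\hat{w}_t$.

\section{Relation to the Original Statement}\label{sec:stage}

In this section, we compare Theorem~\ref{thm:main} with~\cite[Th.~1]{hy}. Nothing here or in Section~\ref{sec:ex} is needed for the proof of Theorem~\ref{thm:main}.

\subsection{Stagewise and Joint Maximization}

In place of $Z_t$, the original statement has $\sum_{s=t}^{T-1}\tilde{z}_s$, where
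\[
\tilde{z}_s := \sup_{\mu_s\in\mathcal{M}_s}h_s(\nu_s,\mu_s).
\]
These numbers are computed in a forward pass, with each maximizer fed to a Kalman filter. The next proposition relates the two remainders.

\begin{proposition}\label{prop:stage}
Suppose that Assumption~\ref{ass} holds.

$(a)$ If $Z_{t+1}$ is a finite constant, then $Z_t=\tilde{z}_t+Z_{t+1}$. In particular, $Z_t=\sum_{s=t}^{T-1}\tilde{z}_s$ for $t\geq T-2$.

$(b)$ If $\nu_t$ and all members of $\mathcal{M}_t,\dots,\mathcal{M}_{T-1}$ are Gaussian, then
\begin{equation}\label{joint}
Z_t(\nu_t) = \sup_{\mu_t,\dots,\mu_{T-1}}\ \sum_{s=t}^{T-1}h_s(\nu_s,\mu_s),
\end{equation}
where $\mu_s=\mathcal{N}(0,\Sigma_s)\in\mathcal{M}_s$, $\nu_s=\mathcal{N}(0,\bar{P}_s)$, and
\[
\bar{P}_{s+1} = X_s-X_sC^\top(CX_sC^\top+M)^\dagger CX_s
\]
with $X_s:=A\bar{P}_sA^\top+\Sigma_s$ and $\dagger$ the pseudoinverse.
\end{proposition}

\begin{proof}
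The first claim in $(a)$ is immediate from~\eqref{Z}. Since $S_T=0$, the function $h_{T-1}$ does not involve $\nu_{T-1}$. It is bounded above because $P_T\prec\lambda I$ and its last term is $O(\sqrt{\Tr\,\Sigma_{T-1}})$. Thus, $Z_{T-1}$ is a finite constant, and the second claim follows.

In $(b)$, the pair $(e_s,\eta_s)$ is jointly Gaussian. By Gaussian conditioning, $\nu_{s+1}=\mathcal{N}(0,\bar{P}_{s+1})$ with the stated covariance, whatever is measured. The expectations in~\eqref{Z} therefore disappear, and the nested suprema combine into~\eqref{joint}.
\end{proof}

Part $(a)$ is the situation of~\cite[Lemma~2]{hy}, where the future terms $\tilde{z}_s$ are assumed to be constants. If they are held constant at every step, our proof returns the original formula verbatim. The gap in the induction of~\cite{hy} is that they depend on $\Sigma_t$ through $\bar{P}_{t+1}$.

In the Gaussian case, suppose that the forward pass has maximizers $\mu_s^\circ$. By part $(b)$, $\sum_{s\geq t}\tilde{z}_s\leq Z_t$, with equality exactly when these maximizers also solve~\eqref{joint}. Taking $\mathcal{M}_s=\{\mu_s^\circ\}$ shows that the original formula is the exact value against an adversary who chooses the means freely but is bound to the covariances of the forward pass.

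\subsection{Sign of the Estimation Weight}

The assertion $S_t\succeq0$ is valid under an additional condition, which is also imposed in the infinite-horizon analysis of~\cite{hy2}.

\begin{proposition}
If Assumption~\ref{ass} holds and $\Phi\succeq0$, then $S_t\succeq0$ for all $t$.
\end{proposition}

\begin{proof}
For $t<T$, let $P=P_{t+1}$ and $G=G_t$, so that $S_t=A^\top(I-G)PA$. Since $I-G=GP\Phi$ and $P=(I+P\Phi)GP$,
\[
(I-G)P = GP\,(\Phi+\Phi P\Phi)\,GP.
\]
This matrix is positive semidefinite because $GP$ is symmetric.
\end{proof}

\section{Counterexamples}\label{sec:ex}

All examples are scalar, with $x_0=0$, $Q=0$, $Q_f=R=M=1$, $\hat{w}_t=0$ and $\hat{\Sigma}_t=1$. We write $\sigma_t:=\Sigma_t^{1/2}$. Unless stated otherwise, $C=0$. The measurements then carry no information, and $\bar{P}_{t+1}=A^2\bar{P}_t+\Sigma_t$. The calculations thus apply to both the Gaussian and the unrestricted adversary.

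\subsection{The Stagewise Sum Is Not the Value}\label{sec:gap}

Let $A=B=1$, $\lambda=2$ and $T=3$. Then,
\[
(P_1,P_2,P_3)=(\tfrac12,\tfrac23,1), \qquad (S_1,S_2,S_3)=(\tfrac16,\tfrac13,0),
\]
so Assumption~\ref{ass} holds. Moreover, $z_0=-6$ and
\[
h_0=4\sigma_0-\tfrac43\sigma_0^2,\quad
h_1=\tfrac13\sigma_0^2+4\sigma_1-\sigma_1^2,\quad
h_2=4\sigma_2-\sigma_2^2 .
\]
The sum is $\sum_t(4\sigma_t-\sigma_t^2)$, with maximum $12$ at $\sigma_t\equiv2$. Hence $V_0=6$. The forward pass instead takes $\sigma_0=3/2$ and gives
\[
z_0+\tilde{z}_0+\tilde{z}_1+\tilde{z}_2=-6+3+\tfrac{19}{4}+4=\tfrac{23}{4}.
\]
Evaluating the stagewise maxima along the true worst case $\sigma_0=2$ does not repair the formula, as it gives $19/3$.

The failure can be checked without Theorem~\ref{thm:main}. Let the $w_t$ be independent $\mathcal{N}(0,4)$ variables. The inputs are independent of them, so $\E[x_3^2]\geq12$, while the total penalty is $6$. Every controller therefore has a penalized cost of at least $6>23/4$.

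With Gaussian disturbances, the gap persists for every $C$. Indeed, $\bar{P}_{t+1}=k(\bar{P}_t+\Sigma_t)$, where $k(p)=p/(1+C^2p)$ has a positive derivative. Any maximizer $\Sigma_0$ of $h_0$ is positive and hence stationary for $h_0$. Since $\partial h_1/\partial\Sigma_0>0$ and $h_2$ does not involve $\Sigma_0$, the forward pass does not solve~\eqref{joint}.

\subsection{Infinite Value and Negative Weight}

Let $\lambda=3$ and $T=2$. For $(A,B)=(2,1)$, we have $P_1=12/5$ and $S_1=8/5$, so Assumption~\ref{ass} holds. However, $h_0=\sigma_0^2+6\sigma_0$ is unbounded. Thus, $V_0=+\infty$, and every $u_0$ attains the infimum in~\eqref{bellman}.

For $(A,B)=(1,0)$, we have $P_1=3/2$, so Assumption~\ref{ass} again holds, but $S_1=-1/2$.

\subsection{Undisclosed Distributions}\label{sec:hidden}

Return to the data of Section~\ref{sec:gap}, with $C=0$, and fix any controller that is a function of $I_t$ alone. Its inputs depend only on the measurement noise. Against independent disturbances $w_t\sim\mathcal{N}(d,1)$, its penalized cost is
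\[
\E\big[(u_0+u_1+u_2+3d)^2+u_0^2+u_1^2+u_2^2\big]+3-6d^2 .
\]
This is either infinite or $3d^2+O(d)$ as $d\to\infty$. The worst-case cost of every such controller is therefore $+\infty$, although $V_0=6$. So Assumption~\ref{ass} does not make $V_0$ the value of the game in which past distributions are hidden from the controller.

\section{Conclusions and Future Work}

We have derived the Riccati equation and the control law of~\cite{hy} from one saddle inequality, under the original condition on the penalty parameter and with past disturbance distributions known. The control law is the unique solution of the Bellman recursion wherever the value is finite. The remainder of the value function is given by~\eqref{Z}, and the stagewise formula can underestimate it. It would be useful to characterize the penalty parameters for which this remainder is finite, and to find conditions under which the same gains remain optimal when the distributions are not disclosed.

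\appendices
\section{Proofs}

\subsection{Proof of Lemma~\ref{lem:game}}\label{app:game}

\begin{proof}
Let $g$ be any solution of $(I+P\Phi)g=Pa+r$, and define $u^*$, $d^*$ by~\eqref{moves}. With $m:=a+Bu^*+d^*=a-\Phi g$, the equation for $g$ reads $Pm+r=g$. When we expand $F(u^*+\alpha,d^*+\beta)$, the linear terms are thus $2\alpha^\top(Ru^*+B^\top g)$ and $2\beta^\top(g-\lambda d^*)$. Both vanish, and so
\[
\begin{split}
F(u^*+\alpha,d^*+\beta) ={}& F(u^*,d^*)+\alpha^\top R\alpha-\lambda\|\beta\|^2\\
&+(B\alpha+\beta)^\top P(B\alpha+\beta).
\end{split}
\]
Setting $\alpha=0$ or $\beta=0$, and using $0\preceq P\prec\lambda I$ and $R\succ0$, we obtain
\begin{equation}\label{saddle}
F(u^*,d)\leq F(u^*,d^*)\leq F(u,d^*),
\end{equation}
where the first inequality is strict for $d\neq d^*$ and the second for $u\neq u^*$. Hence $u^*$ and $d^*$ are the unique optimizers, and the minimax value is $F(u^*,d^*)$.

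To see that $g$ exists, apply~\eqref{saddle} with $a=r=0$ to any $g$ in the kernel of $I+P\Phi$. This gives
\[
0\leq F(u^*,0)\leq F(u^*,d^*)\leq F(0,d^*)\leq0.
\]
Strictness forces $d^*=0$, that is, $g=0$. Thus, $I+P\Phi$ is invertible.

For general $a$ and $r$, the relations $m=a-\Phi g$ and $g=Pm+r$ give
\[
F(u^*,d^*) = g^\top\Phi g+m^\top(g+r) = a^\top g+m^\top r.
\]
They also give $(I+\Phi P)m=a-\Phi r$, that is, $m^\top=(a-\Phi r)^\top G$. This proves~\eqref{value}. Finally, $(I+P\Phi)P=P(I+\Phi P)$ shows that $GP=PG^\top$ is symmetric, and taking $r=0$ yields $a^\top GPa=F(u^*,d^*)\geq F(u^*,0)\geq0$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

\begin{proof}
Let $f_t(x):=x^\top P_tx+2r_t^\top x$. At $t=T$, \eqref{V} is the definition of $V_T$. Suppose that it holds at $t+1$, with $P_{t+1}\succeq0$. By the tower property and~\eqref{split},
\[
\begin{split}
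\E_t[V_{t+1}] ={}& f_{t+1}(m_t)+\Tr[P_{t+1}(A\bar{P}_tA^\top+\Sigma_t)]+z_{t+1}\\
&+\E_t\Tr[S_{t+1}\bar{P}_{t+1}]+\E_t[Z_{t+1}(\nu_{t+1})].
\end{split}
\]
Take $F$ as in Lemma~\ref{lem:game}, with $P=P_{t+1}$, $r=r_{t+1}$ and $a=A\bar{x}_t+\hat{w}_t$. The lemma shows that $G_t$ exists and $P_t\in\mathbb{S}^{n_x}_+$, so $S_t$ is symmetric. By~\eqref{S}, the objective in~\eqref{bellman} equals
\[
\begin{split}
&\bar{x}_t^\top Q\bar{x}_t+\Tr[(P_t+S_t)\bar{P}_t]+z_{t+1}-\lambda\Tr[\hat{\Sigma}_t]\\
&\quad+F(u_t,\bar{w}_t-\hat{w}_t)\\
&\quad+h_t(\nu_t,\mu_t)+\E_t[Z_{t+1}(\nu_{t+1})].
\end{split}
\]
The first line involves no decision, and the second involves only $(u_t,\bar{w}_t)$. By Section~\ref{sec:err}, the only decision in the third line is $\mu_t$, and its supremum is $Z_t(\nu_t)$. The minimax value of the second line is~\eqref{value}. Inserting $a=A\bar{x}_t+\hat{w}_t$ and using the symmetry of $G_tP_{t+1}$, we find from \eqref{P}, \eqref{r} and~\eqref{z} that this value is
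\[
\bar{x}_t^\top(P_t-Q)\bar{x}_t+2r_t^\top\bar{x}_t+z_t-z_{t+1}+\lambda\Tr[\hat{\Sigma}_t].
\]
Adding the three contributions gives
\[
V_t=f_t(\bar{x}_t)+\Tr[(P_t+S_t)\bar{P}_t]+z_t+Z_t(\nu_t),
\]
which is~\eqref{V}.

If $Z_t(\nu_t)$ is finite, the optimal $u_t$ and $\bar{w}_t-\hat{w}_t$ are those of $F$, given by~\eqref{moves}. The first is $K_t\bar{x}_t+L_t$. The second satisfies
\[
\lambda(\bar{w}_t^*-\hat{w}_t)=g=P_{t+1}(A\bar{x}_t+Bu_t^*+\bar{w}_t^*)+r_{t+1},
\]
which is~\eqref{wstar}.
\end{proof}

\end{document}
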